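# PILOT DESIGN IN BALANCED LEAST SQUARES: SHARP THRESHOLDS FOR LOCAL MAXIMA AND NP-HARDNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks which pilots make maximum likelihood (ML) estimation easy in the real Gaussian linear model with $m$ noisy inputs, $n$ outputs, known noise covariances and at least $m+n$ samples. For full-rank pilots, the answer is governed by the multiplicity $\mu$ of the smallest eigenvalue of the whitened pilot covariance. Let $d=\min(m,n)$. If $\mu>n$, every local maximum of the likelihood is global. For every pilot with $\mu\le n$, the likelihood has, with positive probability, at least $2^{\lceil d/2\rceil-1}$ non-global local maxima. For every rational pilot with $\mu<n$, computing the maximum likelihood to polynomially many bits for worst-case data solves Max-Cut on $\lceil d/2\rceil$ vertices. The two thresholds differ by one. In the intermediate case $\mu=n$, which includes white pilots in square systems, the balanced least squares relaxation is exact although there can be exponentially many local maxima. One fictitious input then removes all the non-global ones.

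**Index Terms**— Balanced Least Squares (BLS), Pilot Design, Local Maxima, NP-Hardness, Procrustes Problem.

## 1. INTRODUCTION

When noise enters a linear system together with its input, the channel determines both the mean and the covariance of the output, and the likelihood is not concave. For one output, its global maximum can nevertheless be found efficiently [2–5]. For several outputs, Vía and Santamaría [1] proposed a convex relaxation, called balanced least squares (BLS). They stated that it is tight with probability one if the smallest eigenvalue of the whitened pilot covariance has multiplicity $\mu\ge n$.

This condition involves only the pilot, which the designer chooses before seeing any data. It is therefore natural to ask what the condition says about the likelihood itself. Could another algorithm handle some of the remaining pilots, such as those that are white in all directions but one? And when the condition holds, is the relaxation needed, or would local ascent suffice?

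This paper answers both questions, in the worst case over the data, for every full-rank pilot. The condition $\mu\ge n$ is the boundary of tractability for high-accuracy ML estimation in large systems, unless P = NP. The boundary for the absence of non-global local maxima is $\mu\ge n+1$.

In what follows, $|A|$ is the determinant, $\|A\|$ the Frobenius norm and $\|A\|_*$ the nuclear norm. We write $A\oplus B$ for a block diagonal matrix, $[A;B]$ for vertical stacking, and $e_i$ for the coordinate vectors. $\mathrm{St}(m,n)$ is the set of $m\times n$ matrices with orthonormal columns. A stationary point is *nondegenerate* if its Hessian is invertible, and *second-order* if its Hessian is positive semidefinite.

## 2. PROBLEM FORMULATION AND PREVIOUS WORKS

We observe $N\ge m+n$ vectors
$$y_\ell=H^T(x_\ell+u_\ell)+\eta_\ell ,$$
where $H\in\mathbb R^{m\times n}$ is unknown and the $x_\ell$ are known. The noises are independent, zero-mean and Gaussian, with known covariances $C_u,C_n\succ0$. After whitening we may take $C_u=I$ and $C_n=I$. Define
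$$A=\tfrac1N\sum x_\ell x_\ell^T,\quad G=\tfrac1N\sum x_\ell y_\ell^T,\quad B=\tfrac1N\sum y_\ell y_\ell^T,\quad R=\begin{bmatrix}B&-G^T\\-G&A\end{bmatrix}.$$
We call $A$ the *pilot* and assume $A\succ0$. Its eigenvalues are $a_1\le\dots\le a_m$, and $\mu$ is the multiplicity of $a_1$. We call $(B,G)$ the *data*, and say that they are *admissible* if $R\succ0$.

### 2.1. Balanced Least Squares (BLS)

Let $P=P(H)$ be the orthogonal projector onto the range of $[I;H]$. Its upper left $n\times n$ block is $K=(I+H^TH)^{-1}$. Up to a constant, the negative log-likelihood is $Nf/2$, where
$$f(H)=\operatorname{tr}\big[(B-G^TH-H^TG+H^TAH)K\big]-\log|K|=\operatorname{tr}(RP)-\log|P_{1,1}|.\tag{1}$$
Thus maxima of the likelihood are minima of $f$. The relaxation in [1], which can be solved in polynomial time, is
$$\text{minimize }\ \bar f(M)=\operatorname{tr}(RM)-\log|M_{1,1}|\quad\text{subject to }\ 0\preceq M\preceq I,\ \operatorname{tr}M=n.\tag{2}$$

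**Remark 1 (Elementary Properties)** We will use four facts.

* (a) Replacing $R$ by $R-cI$ changes (1) and (2) by the same constant. Replacing $R$ by $R'$ changes $f$ by at most $\sqrt n\|R-R'\|$, uniformly in $H$. The sublevel sets of $f$ are compact.
* (b) Whatever the true channel, the data have a positive density on the admissible set. Indeed, $G$ is Gaussian and $B-G^TA^{-1}G$ is an independent Wishart matrix with $N-m\ge n$ degrees of freedom.
* (c) For almost all data, every stationary point is nondegenerate and the global minimizer is unique. The data enter (1) as a linear functional of the embedding $H\mapsto(K,HK)$, so the first claim follows from Sard's theorem [13, §1.7]. The second holds wherever the concave function $(B,G)\mapsto\min f$ is differentiable.
* (d) Suppose that $F(\xi,t)=c+t^2F_2(\xi)+O(t^3)$ is smooth in $(\xi,t)$. Then each nondegenerate local minimizer of $F_2$ continues to one of $F(\cdot,t)$ for small $t\ne0$, by the implicit function theorem applied to $t^{-2}(F-c)$. If $F_2$ is a positive definite quadratic in some of its variables, we may first minimize over them, since the reduced Hessian is a Schur complement.

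### 2.2. Related Optimization Problems

The closest hardness result is Shu's theorem that the unbalanced Procrustes problem is NP-hard [6]. Chen and Xia [7] proved the same for orthogonal trace minimization with a rank-one linear term. In both works the reduction chooses the quadratic part of the objective. Here the pilot is prescribed, and the reduction must work for each pilot with $\mu<n$. We borrow Shu's penalty function for this purpose (Lemma 4).

For $n=1$, our threshold for local minima parallels Martínez's result on the trust region problem [8]. Our argument for $\mu>n$ adapts the null-vector argument from the analysis of Burer–Monteiro factorizations [9, 10]. Failures of local search at low rank are known for other semidefinite programs [11, 12], where the whole cost matrix is again free.

## 3. THE ROLE OF THE PILOT

Let $d=\min(m,n)$. The following table summarizes the results, and each row holds for every pilot in its class.

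| Pilot | Non-global local minima of $f$ | Computing $\min f$ to high accuracy |
|---|---|---|
| $\mu>n$ | none | polynomial time |
| $\mu=n$ | can be $2^{\lceil d/2\rceil-1}$ or more | polynomial time |
| $\mu<n$ | can be $2^{\lceil d/2\rceil-1}$ or more | encodes Max-Cut on $\lceil d/2\rceil$ vertices |

### 3.1. Main Results

**Theorem 1 (Local Maxima of the Likelihood)** Fix any pilot $A\succ0$.

* (a) If $\mu>n$, then for all data every second-order stationary point $H$ of $f$ is a global minimizer, and $P(H)$ solves (2).
* (b) If $\mu\le n$, then, whatever the true channel, $f$ has with positive probability at least $2^{\lceil d/2\rceil-1}$ strict local minimizers that are not global.

**Theorem 2 (Hardness for Every Remaining Pilot)** There is a polynomial-time algorithm with the following behavior. Its input is an integer $n$ in unary, any rational pilot $A\succ0$ with $\mu<n$, and a graph with at most $\lceil d/2\rceil$ vertices. Its output is rational admissible data and an integer $L$ in unary. The size of the maximum cut of the graph can be recovered in polynomial time from any number within $2^{-L}$ of $\min f$.

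**Remark 2 (One Direction Is Enough)** Max-Cut is NP-hard [14], and $f$ can be evaluated efficiently. Hence finding a $2^{-L}$-optimal estimate is NP-hard along every sequence of systems with $\mu<n$, one for each $d$, that can be generated in time polynomial in $d$. One example is $m=n$ and $A=\operatorname{diag}(1,\dots,1,1+\epsilon)$, for any fixed rational $\epsilon>0$. Another is the white pilot with $m=n-1$.

**Corollary 1 (A Fictitious Input)** Let $\mu=n$, and let $f'$ be the function (1) for the pilot $A\oplus a_1$ and the data $(B,[G;0])$. For all data, every second-order stationary point of $f'$ minimizes $f'$, and yields a global minimizer of $f$ after solving one square Procrustes problem. Moreover, the optimal value of (2) is $\min f$.

**Remark 3 (The Intermediate Case)** The last assertion is essentially the tightness stated without proof in [1, Lemma 5], and we do not claim it as new. What is new is that it coexists with exponentially many local maxima, and that these disappear after adding an input which is never transmitted. The white design simulated in [1], with $m=n$, belongs to this case.

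**Remark 4 (Scope)** The data in Theorems 1(b) and 2 are specially constructed, and the probability in Theorem 1(b) may be very small. Theorem 2 concerns accuracy to polynomially many bits. Neither result conflicts with the good performance on typical data reported in [1].

## 4. PROOFS

We use coordinates in which $A=\operatorname{diag}(a_1,\dots,a_m)$. For positive definite $n\times n$ matrices, put
$$\mathcal D(K,K_0)=\operatorname{tr}(K_0^{-1}K)-\log|K_0^{-1}K|-n\ge0 .$$

### 4.1. The Case $\mu>n$

*Proof of Theorem 1(a).* Shift $R$ so that $a_1=0$. Let $H$ be second-order stationary, and put $F=R-(K^{-1}\oplus0)$. Every $M$ that is feasible in (2) and has $M_{1,1}\succ0$ satisfies
$$\bar f(M)-f(H)=\operatorname{tr}F(M-P)+\mathcal D(M_{1,1},K).\tag{3}$$
The last term is $O(\|M_{1,1}-K\|^2)$. Since $H\mapsto P$ is a chart for the projectors of rank $n$, stationarity gives $FP=PF$.

As $\mu>n$, there is a unit vector $z$ with $Az=0$ and $H^Tz=0$. Then $\zeta=[0;z]$ satisfies $P\zeta=0$ and $\zeta^TF\zeta=0$. Take a unit vector $p$ in the range of $P$, and rotate it to $p\cos\theta+\zeta\sin\theta$, keeping the rest of the range fixed. The block $P_{1,1}$ changes by $O(\theta^2)$. By (3), $f$ changes by $-\sin^2\theta\;p^TFp+O(\theta^4)$. Hence $FP\preceq0$.

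The symmetric matrix $F(I-P)$ has its range inside that of $\Xi=[-H^T;I]$. It therefore equals $\Xi S\Xi^T$, where $S$ is its lower right block. Now $S=A-(FP)_{2,2}\succeq0$, so $F(I-P)\succeq0$.

It follows that $\operatorname{tr}(FM)\ge\operatorname{tr}(FP)$ whenever $0\preceq M\preceq I$. By (3), $P$ solves (2), and so $H$ minimizes $f$. ∎

*Proof of Corollary 1.* Theorem 1(a) applies to $f'$. Shift so that $a_1=0$, and let $H'$ be second-order stationary for $f'$. Write the $n+1$ rows of $H'$ that belong to $\ker(A\oplus0)$ as $US$, with $U\in\mathrm{St}(n+1,n)$ and $S\succeq0$. Replace them by the $n$ rows $OS$, with $O$ orthogonal, and call the result $H$.

This preserves $K$. The only term of (1) that changes is $-2\operatorname{tr}(G_0^TU_0SK)$, where $G_0$ and $U_0$ consist of the rows of $G$ and $U$ for the $n$ genuine inputs in the kernel. Since $U_0$ is a contraction,
$$\operatorname{tr}(G_0^TU_0SK)\le\|G_0KS\|_*=\max_O\operatorname{tr}(G_0^TOSK).$$
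For the maximizing $O$ we obtain $f(H)\le f'(H')=\min\bar f'\le\min\bar f\le\min f$, where $\bar f'$ is the relaxation of $f'$. Equality thus holds throughout. ∎

### 4.2. The Case $\mu=n$

Put $r=\lceil n/2\rceil$, $k=r-1$ and $p=n-r\ge k$. We first build a weighted Procrustes problem with $2^k$ non-global local minima. We then simulate it with $r$ outputs, using the other $p$ outputs to create its quadratic term. Let
$$\Lambda=\operatorname{diag}\big(\tfrac12,\tfrac13,\dots,\tfrac1{r+1}\big),\qquad \nu_j=r+1+j,\qquad \Gamma=0_{r\times r}\oplus\operatorname{diag}(\nu_1,\dots,\nu_p).$$

**Lemma 1 (Many Reflections)** There is $C\in\mathbb R^{n\times r}$ such that
$$h(U)=\operatorname{tr}(U^T\Gamma U\Lambda)-2\operatorname{tr}(C^TU)$$
has at least $2^k$ nondegenerate, non-global local minimizers on $\mathrm{St}(n,r)$.

*Proof.* Take $C=[I+\epsilon^2D;\ \epsilon E]$, with $D=\operatorname{diag}(\beta_1,\dots,\beta_k,0)$. Row $j$ of $E$ is $c_j^T$, where $c_j=b_je_j$ for $j\le k$ and $c_j=0$ otherwise. The numbers $b_j$ and $\beta_j$ are chosen below.

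For a unit vector $v\in\mathbb R^r$ with $v_r>0$, let $O_v=I-2vv^T$. For small $\epsilon\neq0$ we use the local parametrization
$$U=\big[\,O_v\,e^{\epsilon\Omega}(I-\epsilon^2X^TX)^{1/2};\ \epsilon X\,\big],\qquad \Omega^T=-\Omega,\quad\Omega v=0,\quad X\in\mathbb R^{p\times r}.$$
It is regular because varying $v$ supplies the skew directions $vz^T-zv^T$, which complement those available to $\Omega$. If $\xi_j^T$ denotes row $j$ of $X$, expansion gives $h=4-2r+\epsilon^2h_2+O(\epsilon^3)$, with
$$h_2=\|\Omega\|^2+\sum_{j=1}^p\big[\xi_j^T(\nu_j\Lambda+O_v)\xi_j-2c_j^T\xi_j\big]+4v^TDv-2\operatorname{tr}D .$$
Since $\nu_j\Lambda\succ I$, this is a positive definite quadratic in $(\Omega,X)$, and we minimize over these variables.

Put $\Sigma_j=I+\nu_j\Lambda$, whose inverse has diagonal entries $(i+1)/(r+2+i+j)$. By the Sherman–Morrison formula, the minimum of the $j$th bracket is
$$-c_j^T\Sigma_j^{-1}c_j-\frac{2(c_j^T\Sigma_j^{-1}v)^2}{1-2v^T\Sigma_j^{-1}v}.$$
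Set $w_i=v_i^2$ for $i\le k$, so that $v_r^2=1-\sum_iw_i$. Then
$$1-2v^T\Sigma_j^{-1}v=\frac{j}{2r+2+j}\Big(1+\frac{2\nu_j}{j}\,l_j(w)\Big),\qquad l_j(w)=\sum_{i=1}^k\frac{(r-i)w_i}{r+2+i+j}.$$
Up to a constant, the reduced function is therefore
$$\rho(w)=4\sum_{i=1}^k\beta_iw_i-\sum_{j=1}^k\frac{\alpha_jw_j}{1+2\nu_jl_j(w)/j},$$
where $\alpha_j$ is a positive multiple of $b_j^2$. Choose $b_j$ so that $2\nu_j\alpha_j/j=r-j$. The quadratic part of $\rho$ at $w=0$ becomes
$$\sum_{i,j=1}^k\frac{(r-i)(r-j)w_iw_j}{r+2+i+j}=\int_0^1\tau^{r+1}\Big(\sum_{i=1}^k(r-i)w_i\tau^i\Big)^2d\tau ,$$
which is positive definite.

Hence $\nabla^2\rho(w^*)\succ0$ at some $w^*$ with small positive entries. The Hessian does not depend on $\beta$, so we can choose $\beta$ to make $\nabla\rho(w^*)=0$. Each of the $2^k$ choices $v_i=\pm\sqrt{w_i^*}$, $i\le k$, then gives a nondegenerate local minimizer of $h_2$. By Remark 1(d), these continue to distinct minimizers of $h$ for small $\epsilon$. Their values tend to $4-2r$, whereas $h([I;0])\to-2r$, so they are not global. ∎

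*Proof of Theorem 1(b) for $\mu=n$.* Shift so that $A=0_{n\times n}\oplus A_+$, where $A_+\succ0$ is absent if $m=n$. Put $K_0=(I-\Lambda)^{1/2}$ and $G_0=C(K_0-K_0^2)^{-1/2}$. Choose $G_1\in\mathbb R^{n\times p}$ with $G_1G_1^T=\Gamma$. The shifted data are
$$B=K_0^{-1}\oplus0_{p\times p},\qquad G=\begin{bmatrix}t^2G_0&tG_1\\0&0\end{bmatrix}.$$
The unshifted $R$ is at least $a_1I$ at $t=0$, so these data are admissible for small $t$.

For small $t\ne0$, polar decomposition gives local coordinates $(U,S,Z,X)$ through
$$H=\big[H_0,\ t(I+H_0H_0^T)X\big],\qquad H_0=\big[\,U\big((K_0+tS)^{-1}-I-t^2Z^TZ\big)^{1/2};\ tZ\,\big].$$
Here $U\in\mathrm{St}(n,r)$, $S$ is symmetric, $Z\in\mathbb R^{(m-n)\times r}$ and $X\in\mathbb R^{m\times p}$.

A unit triangular change of basis takes $[I;H]$ to $[T_0,T_1]$, where
$$T_0=[I;0;H_0],\qquad T_1=[-tH_0^TX;\,I;\,tX].$$
These satisfy $T_0^TT_1=0$ and $T_0^TT_0=(K_0+tS)^{-1}$. Thus $f$ is the sum over $i=0,1$ of
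$$\operatorname{tr}\big[T_i^TRT_i(T_i^TT_i)^{-1}\big]+\log|T_i^TT_i| .$$
Expanding both summands gives $f=r-\log|K_0|+t^2f_2+O(t^3)$, with
$$f_2=\tfrac12\operatorname{tr}\big[(K_0^{-1}S)^2\big]+\operatorname{tr}(Z^TA_+ZK_0)-2\operatorname{tr}(C^TU)+\operatorname{tr}(X^T\Psi X)-2\operatorname{tr}\big([G_1;0]^TX\big).$$
Here $\Psi$ is the value at $t=0$ of $I+H_0(I+K_0^{-1})H_0^T+A$, namely
$$\Psi=\big(I+U(K_0^{-2}-I)U^T\big)\oplus(I+A_+).$$

The first block of $\Psi$ has inverse $I-U(I-K_0^2)U^T=I-U\Lambda U^T$. Minimizing the positive definite quadratic in $(S,Z,X)$ therefore leaves exactly $h(U)-\operatorname{tr}\Gamma$.

By Lemma 1 and Remark 1(d), $f$ has $2^k$ nondegenerate local minimizers for small $t$. They are not global, because a minimizer of $h$ gives a smaller value of $f_2$. Both properties persist on an open set of data, which has positive probability by Remark 1(b). ∎

### 4.3. The Case $\mu<n$

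Put $r=\lceil n/2\rceil$ if $m\ge n$, and $r=m+1$ if $m<n$. Let $k=r-1$. Call a pair $(v,X)\in\mathbb R^r\times\mathbb R^{k\times r}$ *feasible* if $\|v\|=1$ and $X^TX+vv^T\preceq I$. Call it *tight* if the last relation is an equality. Given a symmetric $W\in\mathbb R^{r\times r}$ and $\Theta\in\mathbb R^{k\times r}$, define
$$\psi(v,X)=v^TWv-2\operatorname{tr}(\Theta^TX).$$
We show that each pilot with $\mu<n$ can simulate any such function.

In this subsection, the constants in $O(\cdot)$ are bounded by a fixed polynomial in $m$, $n$, $a_m$, $1/a_1$, $\|W\|$, $\|\Theta\|$ and the reciprocals of the nonzero eigenvalue gaps of $A$. "Small $t$" means that $t>0$ is below the reciprocal of such a polynomial.

**Lemma 2 (Large Channel Gains)** Consider (1) with $m\ge n$ and any symmetric $A=O(1)$. Let $t$ be small, $\frac12t^3I\preceq K_0\preceq2t^3I$ and $C=O(t^2)$. Take
$$B=K_0^{-1},\qquad G=C(K_0-K_0^2)^{-1/2}.$$
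Write $H=U(K^{-1}-I)^{1/2}$ with $U\in\mathrm{St}(m,n)$, and define
$$\Phi(U)=n-\log|K_0|+\operatorname{tr}\big[U^TAU(I-K_0)\big]-2\operatorname{tr}(C^TU),\qquad \Delta=\|K_0^{-1/2}KK_0^{-1/2}-I\| .$$
Then $f(H)=\Phi(U)$ if $K=K_0$, and in general
$$f(H)\ge\Phi(U)+\tfrac18\min(\Delta,\Delta^2)-O(t^4).$$

*Proof.* Substitution in (1) gives
$$f-\Phi=\mathcal D(K,K_0)-\operatorname{tr}\big[U^TAU(K-K_0)\big]-2\operatorname{tr}\Big(G^TU\big[(K-K^2)^{1/2}-(K_0-K_0^2)^{1/2}\big]\Big).$$
The scalar inequality $x-1-\log x\ge\frac14\min(|x-1|,|x-1|^2)$ yields $\mathcal D\ge\frac14\min(\Delta,\Delta^2)$.

Next, $\|K-K_0\|\le2t^3\Delta$ and $G=O(t^{1/2})$. For $Y\succeq0$ and $Y_0\succ0$ we also have $\|Y^{1/2}-Y_0^{1/2}\|\le\|Y-Y_0\|/\lambda_{\min}(Y_0)^{1/2}$. The last two terms above are thus $O(t^2)\Delta$.

Finally, $\frac18\min(\Delta,\Delta^2)-O(t^2)\Delta\ge-O(t^4)$ for small $t$. ∎

**Lemma 3 (Simulation)** Let $\mu<n$. There is $\gamma>0$, with $\gamma$ and $1/\gamma$ both $O(1)$, such that for small $t$ there are data with $R\succeq\frac12a_1I$ and a number $c$ with the following properties. Put $\mathcal U=\{H:f(H)\le c+t^{5/2}\}$.

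* (i) Each $H\in\mathcal U$ has an associated feasible pair with $f(H)\ge c+\gamma t^3\psi(v,X)-O(t^4)$. The vector $v$ is continuous in $H$ (up to sign if $m<n$).
* (ii) Each tight pair is associated with some $H\in\mathcal U$ for which $f(H)=c+\gamma t^3\psi(v,X)+O(t^4)$.

*Proof.* We will apply Lemma 2 and find functions $\omega(U)\ge0$ and $g(U)=O(1)$ such that
$$\Phi(U)\ge c+t^2\omega(U)+\gamma t^3g(U)-O(t^4),\tag{4}$$
with equality up to $O(t^4)$ when $\omega=0$. We will also verify two conditions:

1. When $\omega$ is small, $U$ determines a feasible pair, continuously as in (i), with $g=\psi+O(\sqrt\omega)$.
2. Every tight pair arises from some $U$ with $\omega=0$ and $g=\psi$.

This suffices. On $\mathcal U$, Lemma 2 and (4) give $\omega=O(t^{1/2})$ and $\Delta=O(t^{5/4})$. Hence $K\prec I$, and the polar factor $U$ is continuous in $H$. Then (i) follows from $t^2\omega-O(t^3\sqrt\omega)\ge-O(t^4)$, and (ii) follows by taking $K=K_0$.

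*Case $m\ge n$.* Here $a_1<a_n$ and $n\ge2k+1$. Put $a=a_r$. We choose unit vectors $q_1,\dots,q_r$ with disjoint supports in $\{1,\dots,n\}$:

* If $k\ge1$, let $q_1=e_r$.
* For $2\le i\le k$, choose $q_i\in\operatorname{span}(e_i,e_{k+i})$ with $q_i^TAq_i=a$. This is possible because $a_i\le a\le a_{k+i}$.
* Let $q_r=e_1$ if $a_1<a$, and $q_r=(e_1+e_n)/\sqrt2$ otherwise.

With $Q_0=[q_1,\dots,q_k]$ and $Q=[Q_0,q_r]$, we have
$$Q^T(A-aI)Q=\operatorname{diag}(0,\dots,0,\delta),\qquad\delta=q_r^TAq_r-a\ne0 .$$
Complete $Q$ to an orthonormal basis $[Q,Q']$ of $\operatorname{span}(e_1,\dots,e_n)$. In Lemma 2 take
$$\gamma=\frac{|\delta|}{2+2\|W\|},\qquad K_0=t^3\big[(I-\gamma W/\delta)\oplus I\big],\qquad C=[\gamma t^3Q_0\Theta,\ t^2Q'] .$$
Since $B\succeq\frac12t^{-3}I$ and $G=O(t^{1/2})$, we have $R\succeq\frac12a_1I$.

Split $U=[V,V']$, where $V$ has $r$ columns, and let $\Pi=UU^T$. Define
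$$\omega_0=\operatorname{tr}(U^TAU)-\sum_{i\le n}a_i=\sum_{a_i<a_n}(a_n-a_i)(1-\Pi_{ii})+\sum_{a_i>a_n}(a_i-a_n)\Pi_{ii},\tag{5}$$
$$\omega=\omega_0+\|V'-Q'\|^2,\qquad g=\delta^{-1}\operatorname{tr}\big[V^T(A-aI)VW\big]-2\operatorname{tr}(\Theta^TQ_0^TV).$$
Direct substitution shows that
$$\Phi=c+(1-t^3)\omega_0+t^2\|V'-Q'\|^2+\gamma t^3g$$
for an explicit constant $c$. This proves (4). Condition 2 holds with $V=Q[X;v^T]$ and $V'=Q'$.

For condition 1, write $\approx$ for equality up to $O(\sqrt\omega)$. By (5), $\Pi e_i\approx e_i$ if $a_i<a_n$, and $U^Te_i\approx0$ if $a_i>a_n$. From $V'\approx Q'$ we obtain $\Pi Q'\approx Q'$, $Q'^TV\approx0$ and $V'^TQ\approx0$.

Let $q$ be a column of $Q$ with $q^TAq<a_n$, and let $y$ be its projection onto $\operatorname{span}\{e_i:a_i<a_n\}$. Then
$$\|y\|^2\ge\frac{a_n-q^TAq}{a_n-a_1},$$
so $1/\|y\|^2=O(1)$. Because the supports are disjoint, $y-\|y\|^2q$ lies in the range of $Q'$. Hence $\Pi q\approx q$, so $VV^Tq\approx q$ and $\|V^Tq\|^2=1-O(\omega)$.

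This argument always applies to $q_r$. Thus $v_0=V^Tq_r$ has $\|v_0\|^2=1-O(\omega)$. There are now two possibilities.

* If $a<a_n$, the argument applies to all columns of $Q$. Hence $\|V-QQ^TV\|^2=r-\|Q^TV\|^2=O(\omega)$.
* If $a=a_n$, then $V\approx QQ^TV+V_1$, where the columns of $V_1$ lie in $\operatorname{span}\{e_i:i>n,\ a_i=a\}$. Hence $(A-aI)V_1=0$.

In both cases $V^T(A-aI)V\approx\delta v_0v_0^T$.

Put $v=v_0/\|v_0\|$, $X_0=Q_0^TV$ and $X=X_0(I-vv^T)$. The inequality $X_0^TX_0+v_0v_0^T\preceq I$ shows that $(v,X)$ is feasible. It also gives $\|X_0v\|^2\le1-\|v_0\|^2=O(\omega)$. Therefore $g\approx\psi(v,X)$.

*Case $m<n$.* We exchange inputs and outputs. The matrix $I-P$ projects onto the range of $[-H^T;I]$, and $|I+H^TH|=|I+HH^T|$. Consequently
$$f(H)=\operatorname{tr}R-mt^{-3}+\tilde f(H^T),$$
where $\tilde f$ is the function (1), with $n$ inputs and $m$ outputs, for
$$\tilde A=t^{-3}I-B,\qquad\tilde B=t^{-3}I-A,\qquad\tilde G=G^T.$$
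Now $\tilde A$ is free, and the prescribed matrix $K_0=\tilde B^{-1}$ satisfies the hypothesis of Lemma 2. Apply that lemma to $\tilde f$ with
$$\tilde A=(-t^3W)\oplus t^2I_{n-r},\qquad C=t^3[\Theta^T;0].$$
Again $R\succeq\frac12a_1I$. We absorb $\operatorname{tr}R-mt^{-3}$ into $\Phi$.

Split $U=[V;V']$, where $V$ has $r=m+1$ rows. Then (4) holds as an equality up to $O(t^5)$, with
$$\gamma=1,\qquad\omega=\|V'\|^2,\qquad g=\operatorname{tr}\big[W(I-VV^T)\big]-2\operatorname{tr}(\Theta V).$$
Condition 2 holds with $V=X^T$ and $V'=0$.

For condition 1, note that $V^TV=I-V'^TV'$. When $\omega$ is small, $\ker V^T$ is therefore a line, spanned by a unit vector $v$. The pair $(v,V^T)$ is feasible, and $I-VV^T=vv^T+O(\omega)$. ∎

It remains to choose $W$ and $\Theta$. The next lemma is Shu's construction [6], with constants suited to our purpose. Let $\mathcal S=\{\pm r^{-1/2}\}^r$.

**Lemma 4 (Shu's Penalty)** There are $W_0$ and $\Theta$ of norm $2^{O(r)}$, computable to any number of bits in polynomial time, such that every feasible pair satisfies
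$$v^TW_0v-2\operatorname{tr}(\Theta^TX)\ge r^{-2}\operatorname{dist}(v,\mathcal S)^2 .$$
For each $v\in\mathcal S$, the left side vanishes at some tight pair $(v,X)$.

*Proof.* Let $\theta_i=64^i$ and $\Theta=[\operatorname{diag}(\theta_1,\dots,\theta_k),0]$. For fixed $v$, the maximum of $\operatorname{tr}(\Theta^TX)$ over feasible pairs is $\|\Theta(I-vv^T)\|_*$, and a tight pair attains it. As a function of $w=(v_1^2,\dots,v_k^2)$, this maximum is
$$\phi(w)=\sum_i\theta_i+\frac1\pi\int_0^\infty\log\Big(1-\sum_i\frac{\theta_i^2w_i}{\theta_i^2+\tau^2}\Big)d\tau .$$
Differentiating twice shows that $-\nabla^2\phi$ dominates the matrix with entries $\theta_i\theta_j/(2\theta_i+2\theta_j)$. The formula and this bound are in [6, Lemma 3.2 and its proof].

The matrix with entries $\sqrt{\theta_i\theta_j}/(\theta_i+\theta_j)$ has diagonal $1/2$ and off-diagonal row sums at most $2/7$. Hence $-\nabla^2\phi\succeq32(\frac12-\frac27)I\succeq I$.

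Put $w^*=(1/r,\dots,1/r)$ and
$$W_0=2\operatorname{diag}\big(\nabla\phi(w^*),0\big)-2\big(\nabla\phi(w^*)^Tw^*-\phi(w^*)\big)I .$$
Strong concavity gives $v^TW_0v-2\phi(w)\ge\|w-w^*\|^2$, with equality at $w^*$. Moreover,
$$\operatorname{dist}(v,\mathcal S)^2\le r\sum_{i\le r}(v_i^2-1/r)^2\le r^2\|w-w^*\|^2 .$$
Finally, $|\partial_i\phi(w^*)|\le r\theta_i/2$. Both $\phi(w^*)$ and $\nabla\phi(w^*)$ are computed from the square root of one positive definite $k\times k$ matrix. ∎

*Proof of Theorem 1(b) for $\mu<n$.* Apply Lemma 3 with $W=W_0$, and let
$$\mathcal V=\{H:f(H)\le c+\tfrac12\gamma t^3r^{-3}\}\subset\mathcal U .$$
On $\mathcal V$, Lemmas 3(i) and 4 give $\operatorname{dist}(v,\mathcal S)<r^{-1/2}$ for small $t$, so no entry of $v$ vanishes. The sign pattern of $v$ therefore splits $\mathcal V$ into disjoint compact pieces. There are $2^r$ patterns if $m\ge n$, and $2^m$ patterns up to a global sign if $m<n$. By Lemma 3(ii), each piece contains a point where $f\le c+O(t^4)$.

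Now perturb the data so that $f$ changes uniformly by less than $\frac18\gamma t^3r^{-3}$. The minimum over each piece is attained in its interior, and so is a local minimum. By Remark 1(c), for almost all such data these minima are strict and at most one is global. Both $2^r-1$ and $2^m-1$, in their respective cases, are at least $2^{\lceil d/2\rceil-1}$. Remark 1(b) completes the proof. ∎

*Proof of Theorem 2.* Add isolated vertices until the graph has $r$ vertices. Let $J$ be its adjacency matrix, $\mathcal E$ its edge set and $\kappa$ the size of its maximum cut. Take $W=W_0+r^{-5}J$, and put
$$\psi^*=r^{-5}\min_{v\in\mathcal S}v^TJv=r^{-6}(2|\mathcal E|-4\kappa).$$
By Lemma 4, some tight pair has $\psi=\psi^*$. Since $J$ has operator norm at most $r$, every feasible pair with $\sigma=\operatorname{dist}(v,\mathcal S)$ satisfies
$$\psi\ge\psi^*+r^{-2}\sigma^2-2r^{-4}\sigma\ge\psi^*-r^{-6}.$$
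Lemma 3 then gives, for small $t$,
$$\psi^*-\tfrac32r^{-6}\le\frac{\min f-c}{\gamma t^3}\le\psi^*+\tfrac12r^{-6}.$$
The possible values of $\psi^*$ are $4r^{-6}$ apart. Knowing $\min f$ to within $\frac12\gamma t^3r^{-6}$ therefore determines $\kappa$.

For rational $A$, the eigenvalues and their nonzero gaps are bounded below by $2^{-\mathrm{poly}}$ in the input length, by root separation. Their multiplicities can be computed in polynomial time [15], as can an orthonormal eigenbasis to any number of bits. Thus $t=2^{-\mathrm{poly}}$ is small enough, and $B$, $G$, $c$ and $\gamma$ are computable to the required accuracy.

Finally, we round $B$ and $G$ to rationals in the original coordinates, leaving $A$ unchanged. By Remark 1(a) and $R\succeq\frac12a_1I$, polynomially many bits preserve both admissibility and the gap above. ∎

## 5. CONCLUSIONS

We have classified the full-rank pilots of the real Gaussian model with noisy inputs by their worst-case behavior. The likelihood is free of non-global local maxima for all data exactly when $\mu>n$. The BLS relaxation remains exact when $\mu=n$, where there can be exponentially many local maxima. Every rational pilot with $\mu<n$ encodes Max-Cut on $\lceil\min(m,n)/2\rceil$ vertices. We have not determined the largest possible number of local maxima, nor which pilots with $\mu<n$ remain hard at inverse-polynomial accuracy.
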